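\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\MMS}{\mathsf{MMS}}

\begin{document}
\title{The Optimal Maximin Guarantee of Strategyproof and Efficient Mechanisms for Two Agents with Cost Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Optimal Maximin Guarantee for Two Agents with Cost Utilities}
\institute{}
\maketitle

\begin{abstract}
We study how to divide indivisible goods between two strategic agents with \emph{cost utilities}. Every good has a public cost, and each agent privately values it either at that cost or at zero. Botan, Ritossa, Suzuki and Walsh showed that no deterministic mechanism for this setting is strategyproof, Pareto efficient, and maximin fair for all costs. We ask how much of the maximin share (MMS) survives when the first two properties are kept.

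The answer is exactly $5/6$. For any costs and any number of goods, we give a strategyproof and Pareto efficient mechanism that guarantees both agents $5/6$ of their maximin share and is envy-free up to one good. It leaves a good unallocated only if nobody wants it. No deterministic, strategyproof and Pareto efficient mechanism has a better guarantee, even for five goods. We also determine the price lists for which two agents can always be given their full shares by such a mechanism. They are those in which every price divides all higher prices.
\end{abstract}

\section{Introduction}

When an estate or a stock of equipment is divided, the market price of each item is often common knowledge. What remains private is who has a use for it. \emph{Cost utilities} model this situation: an agent values a good at its cost if she approves it, and at zero if she does not. Since an agent can only lie about which goods she approves, one may hope that fairness and truthful reporting are easier to reconcile here than under general additive valuations.

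Botan, Ritossa, Suzuki and Walsh~\cite{BRSW23} examined this for the \emph{maximin share} of Budish~\cite{B11}, the value an agent can secure by splitting the goods into one bundle per agent and taking the worst bundle. They considered three requirements: strategyproofness, Pareto efficiency, and a full maximin share for everyone. They gave a mechanism for $n$ agents and $n+2$ goods, and showed that the requirements conflict for two agents and five goods with costs $2,3,4,5,6$.

This impossibility does not tell us how serious the conflict is. The attainable fraction of the maximin share might vanish as the number of goods grows, as it does for additive valuations, or it might be arbitrarily close to one. We therefore ask: \emph{what fraction of the maximin share can a strategyproof and Pareto efficient mechanism guarantee, and which prices are responsible for the loss?} We answer both parts for two agents, the setting of the impossibility.

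\paragraph{Related Work.}
Cost utilities are also known as restricted additive valuations, and have been studied without incentives for egalitarian welfare~\cite{BS06} and for relaxations of envy-freeness~\cite{ARS22}. The work closest to ours is~\cite{BRSW23}, whose model and axioms we adopt.

For general additive valuations, truthful approximation of the maximin share was first considered by Amanatidis, Birmpas and Markakis~\cite{ABM16}. With two agents and $m$ goods that must all be allocated, the best deterministic guarantee is $1/\lfloor m/2\rfloor$, and envy-freeness up to one good (EF1) is unattainable for $m\geq5$~\cite{ABCM17}. Recent work turns to lotteries that are truthful in expectation. These can guarantee $2/3$ of the share to two agents~\cite{BFM26} and a constant fraction to any number of agents~\cite{MTW26}; see~\cite{BF26} for limitations. Our mechanisms use no randomisation.

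When all costs are equal we obtain binary valuations, for which the three requirements are compatible for any number of agents~\cite{HPPS20,BEF21}. Aleksandrov et al.~\cite{AAGW15} study \textsc{Balanced Like}, which gives each arriving good to a random approver among those holding the fewest goods, and show that it is strategyproof for two agents with binary valuations. We borrow the idea of allocating by a running balance from this mechanism and from the \emph{longest processing time} (LPT) rule in scheduling, whose exact max-min ratio is due to Csirik, Kellerer and Woeginger~\cite{CKW92}. Greedy partitioning is known to be optimal when the item sizes divide one another~\cite{CGJ87,EPS22}.

\paragraph{Our Contribution.}
For two agents and arbitrary costs, we construct a strategyproof mechanism whose outcome is Pareto efficient, EF1 and $5/6$-MMS (Theorem~\ref{thm:main}). We are not aware of an earlier deterministic, strategyproof and Pareto efficient mechanism with a constant guarantee for arbitrary costs. We then show that $5/6$ is optimal among such mechanisms (Theorem~\ref{thm:upper}). Finally, we show that a price list allows them to give two agents their full shares, for every supply of goods, exactly when each price divides all higher ones (Theorem~\ref{thm:prices}). The MMS guarantees extend to any number of agents if each good is publicly restricted to two of them (Corollary~\ref{cor:graph}).

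The ratio $5/6$ is also that of LPT, which can be manipulated. Our mechanism modifies LPT by forgetting part of the running balance. The main work lies in showing that it forgets enough to remove every manipulation, and yet so little that the worst-case ratio is unchanged.

\paragraph{Paper Outline.}
Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:approx} presents the mechanism and the matching upper bound. Section~\ref{sec:exact} treats exact maximin shares, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelims}

There are two agents, $1$ and $2$, and a set $M=\{g_1,\dots,g_m\}$ of indivisible goods. Each good has a public cost $c(g)>0$, and $c(S)=\sum_{g\in S}c(g)$. The goods are indexed so that $c(g_1)\geq\dots\geq c(g_m)$.

\paragraph{Preferences.}
Agent $i$ has a private \emph{approval set} $A_i\subseteq M$ and valuation $v_i(S)=c(S\cap A_i)$. A good is \emph{contested} if both agents approve it.

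\paragraph{Allocations and Mechanisms.}
An \emph{allocation} is a pair $(B_1,B_2)$ of disjoint bundles. A \emph{mechanism} $f$ maps each pair of reported approval sets to an allocation. It is deterministic, uses no payments, and may depend on $M$ and $c$. As in the strategyproof mechanisms of~\cite{BRSW23}, goods that nobody approves may stay unallocated. Our impossibility results hold whatever is done with such goods.

A mechanism is \emph{strategyproof} if no agent can ever obtain a bundle of higher true value by misreporting her approval set. We write $u_i(A_1,A_2)=c(f_i(A_1,A_2)\cap A_i)$ for the utility of agent $i$ under truthful reports.

\paragraph{Fairness and Efficiency.}
For $S\subseteq M$, let
\[
\mu(S)=\max_{S'\subseteq S}\min\{c(S'),\,c(S\setminus S')\}.
\]
The \emph{maximin share} of agent $i$ is $\MMS_i=\mu(A_i)$. An allocation is \emph{$\alpha$-MMS} if $v_i(B_i)\geq\alpha\,\MMS_i$ for both agents, and is an \emph{MMS allocation} if this holds for $\alpha=1$. It is \emph{EF1} if, whenever $v_i(B_i)<v_i(B_j)$, some $g\in B_j$ satisfies $v_i(B_i)\geq v_i(B_j\setminus\{g\})$.

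An allocation is \emph{Pareto efficient} if no other allocation is better for one agent and no worse for the other. Under cost utilities, this holds exactly when every approved good goes to an agent who approves it. Indeed, such an allocation maximises total utility, and any other is improved by moving one good. A mechanism has one of these properties if all its outcomes do, with respect to the reports.

We use one result from scheduling. An \emph{LPT run} on $S$ hands out the goods of $S$ in order of non-increasing cost, each to an agent whose current bundle has minimum cost.

\begin{proposition}[\cite{CKW92}, for two machines]\label{prop:lpt}
At the end of any LPT run on $S$, both bundles cost at least $\frac56\mu(S)$.
\end{proposition}

\section{Maximin Guarantees for Arbitrary Costs}\label{sec:approx}

Section~\ref{sec:ledger} introduces a family of mechanisms and a test for their strategyproofness. Section~\ref{sec:capped} finds a member of the family that is $5/6$-MMS. Section~\ref{sec:upper} shows that no strategyproof and Pareto efficient mechanism, inside or outside the family, does better.

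\subsection{Ledger Mechanisms}\label{sec:ledger}

Our first lemma says that an agent is worst off when the other agent wants the same goods. Share guarantees therefore only need to be checked when all approved goods are contested.

\begin{lemma}\label{lem:identical}
If $f$ is strategyproof and Pareto efficient, then $u_i(A_1,A_2)\geq u_i(A_i,A_i)$ for both agents $i$ and all $A_1,A_2\subseteq M$.
\end{lemma}
\begin{proof}
By symmetry let $i=1$, and let $(B_1,B_2)=f(A_1,A_2)$. At the profile $(A_1,A_1)$, agent $2$ could report $A_2$, so $u_2(A_1,A_1)\geq c(B_2\cap A_1)$. By Pareto efficiency,
\[
u_1(A_1,A_2)=c(A_1)-c(B_2\cap A_1)\geq c(A_1)-u_2(A_1,A_1)=u_1(A_1,A_1),
\]
as required.\qed
\end{proof}

A \emph{ledger mechanism} consists of a set of states, an initial state, a rule saying whose \emph{turn} it is in each state, and two update maps $T_1,T_2$. It considers the goods in the order $g_1,\dots,g_m$.
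\begin{itemize}
\item A good that nobody approves is skipped, and the state is unchanged.
\item A good that one agent approves goes to her.
\item A contested good goes to the agent whose turn it is.
\end{itemize}
When agent $i$ receives a good of cost $h$ in state $s$, the state becomes $T_i(s,h)$. Every ledger mechanism is Pareto efficient.

Given the reports, let $V_t(s)$ be the total cost of the goods among $g_t,\dots,g_m$ that agent $1$ receives if the state just before $g_t$ is $s$. Set $V_{m+1}=0$. The function $V_t$ depends only on the reports about $g_t,\dots,g_m$.

\begin{lemma}\label{lem:test}
A ledger mechanism is strategyproof if, for all reports, every $t\leq m$, and every state $s$ that can occur just before $g_t$, we have, with $h=c(g_t)$,
\begin{equation}\label{eq:test}
V_{t+1}(T_1(s,h))\;\leq\;V_{t+1}(s)\;\leq\;V_{t+1}(T_2(s,h))\;\leq\;V_{t+1}(T_1(s,h))+h.
\end{equation}
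\end{lemma}
\begin{proof}
Consider an untruthful report of agent $i$, and let $g_t$ be the last good about which it is wrong. We show that correcting the report on $g_t$ does not hurt her. Repeating this step proves the lemma.

The correction changes neither the allocation of earlier goods nor the state $s$ just before $g_t$. If she does not receive $g_t$ when she reports approving it, then the other agent receives it under both reports, and nothing changes. Otherwise, approving $g_t$ gives her the good and leads to state $T_i(s,h)$, while not approving it leads to $s$ or to $T_{3-i}(s,h)$.

Her report on later goods is truthful. Her true utility from them is therefore $V_{t+1}$ if $i=1$, and a constant minus $V_{t+1}$ if $i=2$. In both cases, (\ref{eq:test}) says that receiving $g_t$ lowers this utility by an amount between $0$ and $h$. Approving $g_t$ is thus optimal if she values it at $h$, and not approving it is optimal if she values it at $0$.\qed
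\end{proof}

The simplest example is the \emph{Plain Ledger}. Its state is a number $x$, initially $0$, with $T_1(x,h)=x+h$ and $T_2(x,h)=x-h$, and it is the turn of agent $1$ exactly when $x\leq0$. On contested goods it performs an LPT run, but it is not strategyproof. With three contested goods of costs $3,2,2$, agent $1$ receives utility $3$ if she is truthful and $4$ if she disowns the first good.

\subsection{A Strategyproof $5/6$-MMS Mechanism}\label{sec:capped}

The states of the \emph{Capped Ledger} are the real numbers and an initial state $\star$. It is the turn of agent $1$ in state $\star$ and in states $x\leq0$, and the turn of agent $2$ in states $x>0$. The updates are
\begin{align*}
T_1(\star,h)&=h, & T_1(x,h)&=\min\{x+h,\ \max\{x,\,h/2\}\},\\
T_2(\star,h)&=0, & T_2(x,h)&=\max\{x-h,\ \min\{x,\,-h\}\}.
\end{align*}
Thus a good given to agent $1$ raises a real state by $h$, but not past $h/2$. A good given to agent $2$ lowers it by $h$, but not past $-h$. A state already beyond the relevant limit does not move.

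We will use three immediate facts about real states. First, $T_2(x,h)\leq x\leq T_1(x,h)$. Second, both maps are non-decreasing in $x$ and never increase the distance between two states. Third, if $h\leq b$, both map the interval $[-b,b/2]$ into itself.

The next lemma bounds the advantage that agent $1$ draws from a lower state. Only conditions (a) and (b) are needed later. Conditions (c) and (d) carry the induction through goods that cost more than the bound $b$, by keeping the two states on the same side of zero.

\begin{lemma}\label{lem:key}
Consider the Capped Ledger with any reports. Let $1\leq t\leq m+1$ and $h=c(g_t)$, where $h=0$ if $t=m+1$. For all reals $x\leq y$ we have $V_t(x)\geq V_t(y)$. Moreover, $V_t(x)-V_t(y)\leq b$ for every $b\geq0$ that satisfies one of the following:
\begin{itemize}
\item[(a)] $h\leq b$ and $y-x\leq b$;
\item[(b)] $h\leq b$ and $-b\leq x\leq y\leq b/2$;
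\item[(c)] $-b\leq x\leq y\leq 0$;
\item[(d)] $x>0$ and $h-b\leq x\leq y\leq b$.
\end{itemize}
\end{lemma}
\begin{proof}
We prove both statements together by backward induction on $t$. They are trivial for $t=m+1$, so let $t\leq m$ and write $V'=V_{t+1}$. Each condition stays true when $h$ is decreased. To apply the induction hypothesis, it is therefore enough to check a condition with the current value of $h$. If nobody approves $g_t$, then $V_t=V'$ and we are done.

Otherwise, let $x'$ and $y'$ be the states that follow $x$ and $y$. If the same agent receives $g_t$ in both states, then $x'\leq y'$ and
\begin{equation}\label{eq:same}
V_t(x)-V_t(y)=V'(x')-V'(y').
\end{equation}
If not, we say that $g_t$ \emph{splits} the states. In this case $g_t$ is contested, $x\leq0<y$, and
\begin{equation}\label{eq:split}
x'=\min\{x+h,\,h/2\},\qquad y'=y-h,\qquad V_t(x)-V_t(y)=h+V'(x')-V'(y').
\end{equation}

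We first show that $V_t(x)\geq V_t(y)$. This follows by induction if $x'\leq y'$. Otherwise $g_t$ splits the states and $-h<y'<x'\leq h/2$. Condition (b) with $b=h$ gives $V'(y')-V'(x')\leq h$, so the difference in (\ref{eq:split}) is non-negative.

For the upper bound we distinguish three cases. Note that if $h\leq b$, then each of (c) and (d) implies (a).

\smallskip
\textit{Case 1: $h>b$.} Then (c) or (d) holds, so $g_t$ does not split the states. By (\ref{eq:same}), it suffices to show that $x'=y'$ or that $(x',y')$ satisfies a condition with the same $b$.
\begin{itemize}
\item Suppose (c) holds and agent $2$ receives $g_t$. Then $x'=y'=-h$.
\item Suppose (c) holds and agent $1$ receives $g_t$. If $x'\neq y'$, then $x'=x+h<h/2$, and hence $h/2<-x\leq b$. So $0<h-b\leq x'\leq y'\leq h/2<b$, which gives (d).
\item Suppose (d) holds and agent $2$ receives $g_t$. Then $x'=x-h\geq-b$ and $y'=y-h<0$, which gives (c).
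\item Suppose (d) holds and agent $1$ receives $g_t$. From $h-b\leq b$ we get $h/2\leq b$. So $x'\geq x$ and $y'=\max\{y,h/2\}\leq b$, which gives (d).
\end{itemize}

\textit{Case 2: $h\leq b$ and $g_t$ does not split the states.} We may assume (a) or (b). The second and third facts above show that these conditions pass to $(x',y')$, and (\ref{eq:same}) gives the bound.

\smallskip
\textit{Case 3: $h\leq b$ and $g_t$ splits the states.} Again we may assume (a) or (b). Let $b'=b-h\geq0$. By (\ref{eq:split}) we must show that $V'(x')-V'(y')\leq b'$. This is clear if $x'\geq y'$, so assume $x'<y'$. We check that $(x',y')$ satisfies a condition with $b'$ in place of $b$.

As $x\leq0<y$, both (a) and (b) imply $x\geq-b$ and $y\leq b$. Hence
\[
-b'\leq x'<y'\leq b'.
\]
If $y'\leq0$, this gives (c). So assume $y'>0$, that is, $y>h$.

If $(x,y)$ satisfies (b), then $h<y\leq b/2$. Thus $h\leq b'$ and $y'\leq b/2-h\leq b'/2$, which gives (b).

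If $(x,y)$ satisfies (a), then $y'-x'\leq y-h-x\leq b'$. This gives (a) when $h\leq b'$. When $h>b'$, we obtain (d) by showing that $x'>h-b'$. If $x'=x+h$, then $x'\geq y-b+h>2h-b=h-b'$. If $x'=h/2$, then $h/2<y'\leq b'$, and again $x'>h-b'$.\qed
\end{proof}

\begin{lemma}\label{lem:sp}
The Capped Ledger is strategyproof. The same is true if it is started in any real state.
\end{lemma}
\begin{proof}
We verify (\ref{eq:test}) for every state. Let $h=c(g_t)$ and $V=V_{t+1}$, and recall that all later goods cost at most $h$.

For a real state $x$, the first two inequalities hold because $V$ is non-increasing. For the third, apply Lemma~\ref{lem:key} with $b=h$ to the states $T_2(x,h)\leq T_1(x,h)$. If $x\in[-h,h/2]$, both lie in this interval and (b) holds. Otherwise one of them equals $x$, so they differ by at most $h$ and (a) holds.

For the state $\star$ we need $V(h)\leq V(\star)\leq V(0)\leq V(h)+h$. The last inequality follows from (a). The other two are trivial if no later good is approved. Otherwise, let $g$ be the next approved good, let $k\leq h$ be its cost, and let $W$ be the function $V_r$ for the index $r$ following $g$. The three values are as follows.
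\[
\begin{array}{l|c|c|c}
g\text{ is approved by}\ & V(h) & V(\star) & V(0)\\ \hline
\text{agent 1 only} & \ k+W(h)\ & \ k+W(k)\ & \ k+W(k/2)\\
\text{agent 2 only} & W(h-k) & W(0) & W(-k)\\
\text{both agents} & W(h-k) & k+W(k) & \ k+W(k/2)
\end{array}
\]
Each row is non-decreasing from left to right. For the first step of the last row, (a) gives $W(h-k)\leq W(0)\leq k+W(k)$. All other steps hold because $W$ is non-increasing.\qed
\end{proof}

We turn to fairness. Call a contested good of cost $h$ \emph{capped} if agent $1$ receives it in a real state $x$ with $x+h>h/2$. The state after such a good is $h/2$. Every other contested good changes a real state by exactly its cost. Capping forgets part of what agent $2$ is owed, and may happen many times. The next lemma shows that agent $1$ nevertheless cannot extend her lead after the first time.

\begin{lemma}\label{lem:aftercap}
Start the Capped Ledger in state $h/2>0$, on goods that are all contested and cost at most $h$ each. Then agent $2$ receives at least half of their total cost.
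\end{lemma}
\begin{proof}
We use induction on the number of goods. Call the cost received by agent $1$ minus the cost received by agent $2$ the \emph{lead}. The state stays in $[-h,h/2]$. If no good is capped, the final lead equals the final state minus $h/2$, and is at most $0$.

Otherwise, let $h_1\geq\dots\geq h_k$ be the costs of the goods up to and including the first capped one. The state after them is $h_k/2$, so the induction hypothesis applies to the remaining goods. It suffices to show that the lead on the first $k$ goods is at most $0$.

This lead equals $x+h_k-h/2$, where $x\leq0$ is the state just before the capped good. So we are done if $h_k\leq h/2$. If $h_k>h/2$, we claim that the first $k$ goods alternate between the agents. The first goes to agent $2$. If the first $j<k$ goods alternate, the state after them is $h/2-\sigma_j$, where $\sigma_j=h_1-h_2+\dots\pm h_j$. For odd $j$ we have $\sigma_j\geq h_j>h/2$, so agent $1$ is next. For even $j$ we have $\sigma_j\leq h_1-h_j<h/2$, so agent $2$ is next. This proves the claim. Each good of agent $1$ among the first $k$ thus directly follows a good of agent $2$ that costs at least as much.\qed
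\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For two agents with cost utilities and any costs, there is a strategyproof mechanism that always returns a Pareto efficient, EF1 and $5/6$-MMS allocation. For integer costs it runs in polynomial time.
\end{theorem}
\begin{proof}
We may assume that all costs are distinct. To see this, raise the costs slightly, independently of the reports, to obtain distinct costs $c'$ such that $c(S)<\alpha\,c(S')$ implies $c'(S)<\alpha\,c'(S')$ for all $S,S'\subseteq M$ and $\alpha\in\{1,5/6\}$. For integer costs, $c'(g_t)=c(g_t)+(m-t)/(6m^2)$ will do. A violation of strategyproofness, EF1 or $5/6$-MMS under $c$ consists of strict inequalities of this form, so it is also a violation under $c'$. Pareto efficiency does not depend on the costs. Hence a mechanism with the four properties under $c'$ has them under $c$.

With distinct costs we use the Capped Ledger. It makes one pass over the sorted goods, is Pareto efficient, and is strategyproof by Lemma~\ref{lem:sp}.

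\smallskip
\textit{Maximin shares.} By Lemma~\ref{lem:identical}, we may assume that both agents approve the same set $A$. Define the lead as in Lemma~\ref{lem:aftercap}. From the first good of $A$ onwards, the lead is at least the state, and the two are equal before the first capped good. If no good is capped, we therefore have an LPT run. The same is true if agent $1$ receives nothing after the first capped good, since agent $2$ only receives goods when the state, and hence the lead, is positive. In both cases Proposition~\ref{prop:lpt} gives the guarantee.

So let $g$ be the first capped good, let $h=c(g)$, and suppose agent $1$ receives another good after $g$. The first good of $A$ is not capped. Since the costs are distinct, the second and third goods both go to agent $2$. She therefore holds at least $2h$ when $g$ is allocated. Just after $g$, the lead lies in $(h/2,h]$, so agent $1$ holds at least $5h/2$. Before agent $1$ receives her next good, the state must fall from $h/2$ to at most $0$. So agent $2$ also ends with at least $5h/2$.

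By Lemma~\ref{lem:aftercap}, the final lead is at most $h$. It is also at least the final state, which is at least $-h$. If $w\geq5h/2$ is the smaller of the two final utilities, then
\[
\mu(A)\leq\frac{c(A)}2\leq w+\frac h2\leq\frac65\,w.
\]

\textit{EF1 for agent $1$.} Now let the approval sets be arbitrary, and let $(B_1,B_2)$ denote the current bundles. Whenever the state $x$ is real, we have
\[
v_1(B_1)-v_1(B_2)\geq x.
\]
This holds with equality after the first allocated good. A good given to agent $1$ raises the left side by its cost and the right side by no more. A contested good given to agent $2$ lowers both sides by its cost. Any other good given to agent $2$ leaves the left side unchanged and does not raise $x$. Consequently, agent $1$ has no envy just before agent $2$ receives a contested good. Removing the last such good, if there is one, eliminates her final envy.

\smallskip
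\textit{EF1 for agent $2$.} As long as no good has been capped, every real state $x$ satisfies
\[
v_2(B_1)-v_2(B_2)\leq x.
\]
This holds after the first allocated good. A good given to agent $2$ lowers the left side by its cost and the right side by no more. An uncapped contested good given to agent $1$ raises both sides by its cost. An uncontested good given to agent $1$ leaves the left side unchanged and does not lower $x$. So agent $2$ has no envy just before agent $1$ receives a contested good, up to and including the first capped good. If no good is capped, we conclude as for agent $1$.

Otherwise, let $g$ be the first capped good. Agent $2$ has no envy on the goods before $g$. On the goods after $g$, the mechanism is the Capped Ledger started in state $c(g)/2$, which is strategyproof and Pareto efficient. By Lemmas~\ref{lem:identical} and~\ref{lem:aftercap}, agent $2$ receives at least half of her value for these goods. Removing $g$ therefore eliminates her envy.\qed
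\end{proof}

\subsection{A Matching Upper Bound}\label{sec:upper}

An MMS allocation sometimes has to put two expensive goods in one bundle and balance them with cheap goods. We show that a strategyproof and efficient mechanism cannot do this if it offers any positive share guarantee.

\begin{lemma}\label{lem:twolarge}
Let $M$ consist of a set $H$ of two goods of cost $p$, and any number of goods of cost $q<p$. Let $f$ be strategyproof, Pareto efficient and $\alpha$-MMS for some $\alpha>0$. Then each agent receives exactly one good of $H$ at the profile $(M,M)$.
\end{lemma}
\begin{proof}
Suppose not. By symmetry, $f(M,M)=(L_1,\,H\cup L_2)$, where $L_1$ and $L_2$ partition the cheap goods.

At the profile $(M,H\cup L_2)$, agent $2$ must still receive all of $H\cup L_2$, since she could report $M$. So $u_1(M,H\cup L_2)=c(L_1)$. Agent $1$ could report $H\cup L_1$ at this profile, and hence
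\[
u_1(H\cup L_1,\,H\cup L_2)\leq c(L_1).
\]
At $(H\cup L_1,H\cup L_2)$ she receives $L_1$ by Pareto efficiency. She therefore receives no good of $H$.

We now delete the cheap goods from the approval sets, one at a time. When agent $i$ deletes one, her utility does not rise, or she would have gained by hiding it. It falls by at most $q$, or she would now gain by claiming it. At both profiles she receives all the cheap goods she approves, because the other agent does not approve them. If she holds $\ell$ goods of $H$ before the deletion and $\ell'$ after it, then
\[
0\leq q+(\ell-\ell')p\leq q.
\]
As $q<p$, we get $\ell=\ell'$. Both goods of $H$ are always allocated, so the other agent's number is unchanged too.

We arrive at the profile $(H,H)$ with agent $1$ still holding no good of $H$. Her utility is $0$ and her maximin share is $p$, a contradiction.\qed
\end{proof}

\begin{theorem}\label{thm:upper}
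For two agents with cost utilities and five goods of costs $3,3,2,2,2$, no strategyproof and Pareto efficient mechanism is $\alpha$-MMS for any $\alpha>5/6$.
\end{theorem}
\begin{proof}
At the profile $(M,M)$ both maximin shares are $6$. By Lemma~\ref{lem:twolarge}, such a mechanism gives each agent one good of cost $3$. One of them receives at most one further good, and so has utility at most $5$.\qed
\end{proof}

\section{Strategyproof MMS Allocations for Restricted Prices}\label{sec:exact}

In this section we identify the prices for which nothing need be lost. A \emph{price list} is a set $P$ of positive reals. Following the terminology of~\cite{EPS22}, it is \emph{factored} if $p/q$ is an integer for all $q<p$ in $P$. The powers of two are an example. We first show that for such prices no caps are needed.

\begin{lemma}\label{lem:plain}
If all costs belong to a factored price list, then the Plain Ledger is strategyproof and always returns an MMS allocation.
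\end{lemma}
\begin{proof}
We claim that if $h>0$ is an integer multiple of each of $c(g_t),\dots,c(g_m)$, and $x$ is an integer multiple of $h$, then
\begin{equation}\label{eq:plain}
V_t(x+h)\leq V_t(x)\leq V_t(x+2h)+h.
\end{equation}
We use backward induction, the case $t=m+1$ being trivial. For $t\leq m$ it is enough to treat $h=c(g_t)$, as the general case follows by adding consecutive inequalities. Each inequality compares two states. If $g_t$ is treated alike in both, they shift by the same multiple of $h$, and the induction hypothesis applies. Otherwise agent $1$ receives $g_t$ in the lower state and agent $2$ in the higher one. For the first inequality, the induction hypothesis then gives
\[
V_t(x)-V_t(x+h)=h+V_{t+1}(x+h)-V_{t+1}(x)\geq h+V_{t+1}(x+2h)-V_{t+1}(x)\geq0.
\]
For the second, both states move to $x+h$, so $V_t(x)-V_t(x+2h)=h$. This proves (\ref{eq:plain}).

The state $x$ just before $g_t$ is always an integer multiple of $h=c(g_t)$. Applying (\ref{eq:plain}) at index $t+1$ to $x$ and to $x-h$ yields (\ref{eq:test}). So the mechanism is strategyproof.

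By Lemma~\ref{lem:identical}, it remains to check maximin shares when both agents approve the same set $A$. This is the known optimality of LPT for factored sizes, and we include the short argument. We are done if the final utilities are equal. Otherwise, let $g$ be the last good of the agent who ends richer, and let $h=c(g)$. Just before $g$ she was not ahead, and both utilities were multiples of $h$. Since she ends ahead, they were equal, say to $w$. The other agent thus ends with $w+R$, where $R$ is the cost of the goods of $A$ after $g$. The goods up to and including $g$ have costs divisible by $h$ and total cost $2w+h$. In any partition of $A$ into two bundles, one bundle contains at most $w$ worth of them. Hence $\mu(A)\leq w+R$.\qed
\end{proof}

\begin{theorem}\label{thm:prices}
For two agents with cost utilities and a price list $P$, the following are equivalent.
\begin{itemize}
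\item[i)] For every finite set of goods with costs in $P$, some strategyproof mechanism always returns a Pareto efficient MMS allocation.
\item[ii)] $P$ is factored.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:plain} shows that \textit{ii)} implies \textit{i)}. Conversely, suppose $q<p$ belong to $P$ and $rq<p<(r+1)q$ for an integer $r$. Take two goods of cost $p$ and $2r+1$ goods of cost $q$. By Lemma~\ref{lem:twolarge}, a mechanism as in \textit{i)} gives some agent at most $p+rq$ at the profile $(M,M)$. But separating the expensive goods from the cheap ones shows that
\[
\mu(M)\geq\min\{2p,\,(2r+1)q\}>p+rq,
\]
a contradiction.\qed
\end{proof}

Finally, we note that the guarantees carry over to the multigraph model, where the existence of MMS allocations without incentives was shown by Christodoulou and Mastrakoulis~\cite{CM25}. Here there are $n\geq2$ agents, and $M$ is publicly partitioned into sets $M_{ij}$, one for each pair of agents. Only $i$ and $j$ can approve goods in $M_{ij}$. Maximin shares are defined using partitions into $n$ bundles.

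\begin{corollary}\label{cor:graph}
For any number of agents with cost utilities in the multigraph model, there is a strategyproof and Pareto efficient $5/6$-MMS mechanism. If the costs within each $M_{ij}$ form a factored price list, the factor $5/6$ can be replaced by $1$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} or Lemma~\ref{lem:plain} to each $M_{ij}$ separately. The resulting mechanism is strategyproof by additivity, and Pareto efficient because every approved good goes to an approver.

Fix an agent $i$ and a partition of $A_i$ into $n$ bundles. For each of the $n-1$ other agents $j$, at most one bundle contains goods of $M_{ij}$ worth more than $\mu(A_i\cap M_{ij})$ in total. Some bundle is therefore worth at most $\sum_{j\neq i}\mu(A_i\cap M_{ij})$. So this sum bounds her maximin share, and she receives the stated fraction of each of its terms.\qed
\end{proof}

\section{Conclusion}\label{sec:concl}

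For two agents with cost utilities, requiring strategyproofness and Pareto efficiency costs exactly one sixth of the maximin share in the worst case. The optimal guarantee is attained, together with EF1, by a mechanism that makes one pass over the goods and remembers one number. The loss disappears precisely for factored price lists.

We have not settled the case of three or more agents with unrestricted approval sets. Our proofs rely on one agent's gain being the other's loss, and with a third agent a misreport can also move goods between the others. It would be interesting to know whether a constant guarantee is still compatible with strategyproofness and Pareto efficiency there. For two agents, one may also ask whether $5/6$ can be exceeded by a mechanism that sometimes wastes an approved good.

\end{document}
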